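\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\QP}{\mathrm{QP}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Safeguarded DR-DAQP: Uniform Finite Termination for\\ Affine Variational Inequalities, with a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solver \texttt{DR-DAQP} reduces a strongly monotone affine variational inequality (AVI) to a sequence of quadratic programs (QPs) that differ only in their linear term. It is known to terminate under linear independence and strict complementarity, with no bound on the number of iterations. We add a constraint-fixing safeguard that removes both assumptions and gives the exact solution after $O(n\kappa\log(n\kappa\chi))$ QPs. Here $n$ is the dimension, and $\kappa$ and $\chi$ are condition numbers of the operator and of the constraint matrix. The bound does not involve the right-hand side, the constant term of the operator, the starting point, or the number of constraints. A cutting-plane variant depends only logarithmically on $\kappa$. We show that the original solver admits no such bound and may fail to terminate. Finally, for bounded $\kappa$ and $\chi$ at least a fixed power of $n$, we prove that every method that sees the feasible set through these QPs needs $\Omega(n\log\chi)$ of them, even if it is randomized. In this regime our bound is optimal.
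\end{abstract}

\section{Introduction}
Affine variational inequalities (AVIs) describe the equilibria of linear-quadratic games with shared polyhedral constraints~\cite{fp}. In game-theoretic model predictive control (MPC), one AVI is solved at each sampling instant. For a linear time-invariant model its matrices are fixed, while its vectors change with the state. A useful bound on the solution effort must therefore hold for all values of these vectors, including the degenerate ones at which the active set changes.

Arnstr\"om, Benenati and Belgioioso~\cite{abb} proposed \texttt{DR-DAQP}, which alternates Douglas--Rachford (DR) steps with Newton steps on an estimated active set. Each DR step solves a quadratic program (QP) with fixed Hessian and constraints, so factorizations can be reused. Their main result~\cite[Thm.~2]{abb} is that the exact solution is found in finitely many iterations if the AVI is strongly monotone, the active constraints are linearly independent (LICQ), and strict complementarity holds. We study how many such QPs are needed under strong monotonicity alone.

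\subsection*{Related work on exact algorithms}
Three lines of work are relevant. The first is \emph{pivoting}~\cite{cao}. The recent method gPAQ of Bemporad and Tatarenko takes at most $\sum_{j\le n}\binom mj$ pivots for $n$ variables and $m$ constraints, provided that its homotopy path is nondegenerate~\cite[Thm.~3.7]{gpaq}. A monotone AVI can also be rewritten as a single, larger convex QP~\cite{aghassi,btqp}, which gives up the fixed subproblem.

The second is \emph{active-set identification}. Fischer and Kanzow~\cite{fk} obtain finite termination for linear complementarity problems from a Newton step taken close to a solution. For convex programs, D\'iaz et al.~\cite{diaz} bound the identification time of splitting methods without strict complementarity. Their bounds depend on the initial distance and on a stability radius of the solution, and so are not uniform in the data.

The third is \emph{constraint fixing}, which Tardos~\cite{tardos} used to solve linear programs in a number of operations that depends only on the constraint matrix. The closest precedent for our upper bound is its extension to strictly convex QPs by Granot and Skorin-Kapov~\cite{gsk}; see~\cite{cui} for separable QPs. Fixing has been combined with approximate and first-order solvers for linear programs~\cite{dnv,cole}, and~\cite{fkv} alternates first-order steps with linear solves for minimum-norm problems. Exact linear programming with a separation oracle is studied in~\cite{dvz}. These works concern optimization, whereas the matrix of an AVI is not symmetric. Strongly polynomial algorithms for linear programming have also been announced (see~\cite{splp}). They read all the data and count arithmetic operations, while we count calls to one fixed QP.

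\subsection*{Contributions}
\begin{enumerate}
\item We add a constraint-fixing safeguard to \texttt{DR-DAQP} (Algorithm~\ref{alg}). It terminates on every feasible strongly monotone AVI, within an explicit number of QPs that depends only on the matrices and the step parameter (Theorem~\ref{thm:main}). A cutting-plane variant makes this number polynomial in their encoding length (Theorem~\ref{thm:ell}).
\item We show that some safeguard is necessary. The original method can run forever on a degenerate AVI, and it has no uniform bound even under the assumptions of~\cite{abb} (Proposition~\ref{prop:cycle}).
\item We prove a lower bound for all methods based on the same QP (Theorem~\ref{thm:lower}). For well-conditioned operators, it matches Theorem~\ref{thm:main} up to a constant factor.
\end{enumerate}
The fixing principle is that of Tardos. The proximity estimate behind it (Lemma~\ref{lem:prox}) is a form of~\cite[Lem.~2]{ev}, which goes back to Cook et al.~\cite{cook}. All results assume exact arithmetic.

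\section{Problem Formulation}

\subsection{Affine variational inequalities}
Let $F(x)=Hx+f$ with $H\in\R^{n\times n}$, and let $\mc X=\{x\mid Ax\le b\}$. We scale the rows $a_1^\top,\dots,a_m^\top$ of $A$ to unit Euclidean length. The AVI asks for $x^*\in\mc X$ with
\begin{equation}\label{eq:avi}
F(x^*)^\top(x-x^*)\ge0\qquad\forall x\in\mc X .
\end{equation}
We make a single assumption.

\begin{assumption}\label{ass}
The set $\mc X$ is nonempty, and the smallest eigenvalue $\mu$ of $H_s:=\frac12(H+H^\top)$ is positive.
\end{assumption}

The solution $x^*$ then exists and is unique~\cite[Thm.~2.3.3]{fp}. We write $\mc A=\{i\mid a_i^\top x^*=b_i\}$ and $d=\operatorname{rank}A_{\mc A}\le n$. The vector $v^*:=-F(x^*)$ is a nonnegative combination of the $a_i$ with $i\in\mc A$. The coefficients need not be unique.

\subsection{Active-set structure}
For an index set $E$, let $V_E=\operatorname{span}\{a_i\mid i\in E\}$. We call $E$ independent if its rows are linearly independent. In that case the system
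\begin{equation}\label{eq:kkt}
\begin{bmatrix}H&A_E^\top\\A_E&0\end{bmatrix}
\begin{bmatrix}x_E\\\lambda_E\end{bmatrix}
=\begin{bmatrix}-f\\b_E\end{bmatrix}
\end{equation}
is nonsingular, because a null vector $(x,\lambda)$ has $x^\top H_sx=0$, hence $x=0$ and $\lambda=0$.

We measure the conditioning of the constraints by
\begin{equation}\label{eq:chi}
\chi:=\max\{1/\dist(a_i,V_E)\mid a_i\notin V_E\}\ \ge1,
\end{equation}
where the maximum is over $i$ and $E$. This is the reciprocal of the $\delta$-distance of Brunsch and R\"oglin~\cite{br}. It is finite for every $A$ and equals $1$ for box constraints. If the unscaled matrix is integral with subdeterminants at most $\Delta$ in absolute value, then $\chi\le n\Delta^2$~\cite[\S1]{ev}.

\section{The Safeguarded \texttt{DR-DAQP} Algorithm}

\subsection{Douglas--Rachford step and merit function}
We use the splitting of~\cite{abb}, which is based on~\cite{ef}. For $\rho>0$, put
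\[
\tilde H=\rho I+H_s,\quad P=\rho I+\tfrac12H_s,\quad M=\rho I+H .
\]
The subproblem $\QP(z)$ is
\begin{equation}\label{eq:qp}
\min_{x\in\mc X}\ \tfrac12x^\top\tilde Hx+\big(f+(H-\tilde H)z\big)^\top x .
\end{equation}
Let $y(z)$ be its solution. Let $\lambda(z)\ge0$ be any multiplier vector with at most $n$ positive entries, such as an active-set solver returns. The vector $v(z):=A^\top\lambda(z)$ is normal to $\mc X$ at $y(z)$, and
\begin{equation}\label{eq:stat}
\tilde H(y(z)-z)+F(z)+v(z)=0 .
\end{equation}
The DR step and our merit function are
\[
\Phi(z)=z+M^{-1}P(y(z)-z),\quad r(z)=\|y(z)-z\|_P .
\]
By~\eqref{eq:stat}, $r(z)=0$ if and only if $z=x^*$, and $v(x^*)=v^*$. Define
\begin{equation}\label{eq:kappa}
\kappa:=\frac{(\rho+\|H\|)^2}{\rho\mu}\ \ge4 .
\end{equation}
The choice $\rho=\|H\|$ gives $\kappa=4\|H\|/\mu$. Each DR step multiplies $r$ by at most $1-1/(2\kappa)$ (Lemma~\ref{lem:dr}).

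\subsection{Constraint fixing}
\texttt{DR-DAQP} solves~\eqref{eq:kkt} only when two consecutive QPs have the same active set. Algorithm~\ref{alg} does not wait for this event. It builds a set $E$ of constraints that it believes to be active, adding one every $T$ steps: the constraint with the largest multiplier among those independent of $E$. If there is none, it discards $E$ and doubles $T$. The set $E$ is used only in~\eqref{eq:kkt}, so the QP never changes.

\begin{algorithm}[t]
\caption{Safeguarded \texttt{DR-DAQP} for~\eqref{eq:avi}}\label{alg}
\begin{algorithmic}[1]
\Require $(H,f,A,b)$, $\rho>0$, $z\in\R^n$, integer $T\ge1$
\Ensure Exact primal-dual solution
\State $E\gets\emptyset$; solve $\QP(z)$
\Loop
\State compute $x_E$ from~\eqref{eq:kkt}; solve $\QP(x_E)$
\State \textbf{if} $r(x_E)=0$ \textbf{then return} $x_E,\lambda(x_E)$\label{st:stop}
\State \textbf{if} $r(x_E)<r(z)$ \textbf{then} $z\gets x_E$\label{st:accept}
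\State \textbf{repeat} $T$ \textbf{times}: $z\gets\Phi(z)$; solve $\QP(z)$\label{st:dr}
\State $J\gets\{i\mid\lambda_i(z)>0,\ a_i\notin V_E\}$\label{st:J}
\If{$J\ne\emptyset$}
\State add to $E$ an $i\in J$ with largest $\lambda_i(z)$
\Else
\State $E\gets\emptyset$;\quad $T\gets2T$\label{st:reset}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The bound is uniform for the following reason. If $E\subseteq\mc A$, the error of $x_E$ is at most proportional to $\dist(v^*,V_E)$. The next multiplier to be detected is at least proportional to the same distance. However small this distance is, a fixed \emph{relative} reduction of the residual reveals a new active constraint.

\subsection{Convergence analysis}
The residual of $z$ never increases in Algorithm~\ref{alg}, so the linear rate of DR is retained. Our main result concerns exact termination. The proofs are in the appendix.

\begin{theorem}[Uniform finite termination]\label{thm:main}
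Let Assumption~\ref{ass} hold, and put
\[
T_*=\big\lceil2\kappa\ln(5n\kappa^2\chi)\big\rceil .
\]
For every starting point, Algorithm~\ref{alg} returns $x^*$ and a multiplier vector for it. In terms of the initial value of $T$:
\begin{enumerate}
\item[(i)] if $T\ge T_*$, it solves at most $d+1$ systems~\eqref{eq:kkt} and at most $d(T+1)+2$ QPs;
\item[(ii)] if $T<T_*$, it solves at most $12nT_*$ QPs.
\end{enumerate}
\end{theorem}

With $T=1$, the algorithm needs no knowledge of $\kappa$ or $\chi$. With $T=T_*$, the factor $n$ improves to the rank $d$ of the active constraints. Since $T_*$ depends only on $(H,A,\rho)$, one bound covers all feasible states of an MPC problem.

\begin{remark}[Newton steps]
After any DR step, $z$ may be replaced by any point of smaller residual without affecting the proof. The Newton candidates of~\cite{abb} can thus be kept, if they are compared with the current iterate. One trial per DR step at most doubles the bounds on the number of QPs.
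\end{remark}

For ill-conditioned $H$, the same QP can supply cutting planes, in the spirit of~\cite{luthi}. Put $g(c)=(\tilde H+H^\top)(y(c)-c)$. In place of Step~\ref{st:dr}, run $T$ steps of the ellipsoid method, starting from the ball of radius $4\sqrt{\kappa/\mu}\,r(x_E)$ about $x_E$. At each center $c$, solve $\QP(c)$ and return $c,\lambda(c)$ if $r(c)=0$. Otherwise set $z\gets c$ if $r(c)<r(z)$, and keep the half-space $g(c)^\top(x-c)\ge0$.

\begin{theorem}[Logarithmic dependence on $\kappa$]\label{thm:ell}
For this variant, Theorem~\ref{thm:main} holds with
\[
T_*=1+\big\lfloor2n(n+1)\ln(40n\kappa^3\chi)\big\rfloor .
\]
\end{theorem}

For rational $H$, rational unscaled $A$, and $\rho=\|H\|_F$, the number of QPs is therefore polynomial in the encoding length of $(H,A)$, for arbitrary real $f$ and $b$.

\section{Worst-Case Instances}

\subsection{Active sets that never stabilize}
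Theorem~\ref{thm:main} is false for the unmodified method, even with the parameter $\rho=\|H\|_F$ used in~\cite{abb}.

\begin{proposition}\label{prop:cycle}
There are $H$, $A$ and $z_0$, with $n=3$, $m=8$ and $H_s\succ0$, for which \cite[Alg.~2]{abb} with $f=0$ and $\rho=\|H\|_F$ behaves as follows.
\begin{enumerate}
\item[(i)] For $b=0$, it never reaches the solution.
\item[(ii)] For $b=\eta\mathbf 1$ with $\eta>0$, LICQ and strict complementarity hold, but the number of iterations tends to infinity as $\eta\to0$.
\end{enumerate}
\end{proposition}

On these instances, Algorithm~\ref{alg} stops at its first test.

\subsection{A lower bound for QP-based methods}
\begin{definition}
A \emph{QP-based method} knows $H$, $f$, $A$ and $\rho$, but not $b$. In one call it chooses any $c\in\R^n$, and it receives the minimizer of $\frac12x^\top\tilde Hx+c^\top x$ over $\mc X$ together with its active set. All other computation is free.
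\end{definition}

Multipliers and the right-hand sides of the active constraints can be computed from each answer. Hence Algorithm~\ref{alg} is QP-based.

\begin{theorem}[Lower bound]\label{thm:lower}
For all integers $n\ge4$ and $\ell\ge1$, there are $H$, $f$ and $A$ with
\[
H_s=I,\qquad\|H\|\le4,\qquad\chi\le n^{16}10^{30\ell}
\]
and the following property. For every randomized QP-based method that makes at most $\lfloor n/4\rfloor\ell/8$ calls, there is a $b$ with $\mc X\ne\emptyset$ on which it returns $x^*$ with probability less than $1/2$.
\end{theorem}

Consider the AVIs in dimension $n\ge4$ with $\|H\|/\mu\le4$ and $\chi\le\bar\chi$, where $\bar\chi\ge\max\{n^{32},10^{60}\}$. Apply Theorem~\ref{thm:main} with $\rho=\|H\|$, and Theorem~\ref{thm:lower} with $\ell=\lfloor\frac1{60}\log_{10}\bar\chi\rfloor$. The optimal worst-case number of calls on this class is then $\Theta(n\log\bar\chi)$, and Algorithm~\ref{alg} attains it. We have not optimized the constants.

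\section{Conclusion}
With a constraint-fixing safeguard, \texttt{DR-DAQP} terminates without any nondegeneracy assumption, within a number of QPs that is uniform in $f$, $b$ and the starting point. For bounded $\kappa$, the joint dependence on $n$ and $\chi$ is optimal among QP-based methods.

The optimal dependence on $\kappa$ remains open. Our bounds do not count the work inside the QP solver, and we have not studied rounding errors or numerical performance.

\section{Appendix}
We begin with three lemmas. The first is a standard contraction estimate (compare~\cite{gis}), proved here with the constants that we need.

\begin{lemma}\label{lem:dr}
For every $z\in\R^n$,
\begin{align}
r(\Phi(z))&\le\big(1-\tfrac1{2\kappa}\big)\,r(z),\label{eq:contr}\\
r(z)&\le\sqrt{\kappa\mu}\,\|z-x^*\|,\label{eq:rup}\\
\|v(z)-v^*\|&\le2\kappa\sqrt{\kappa\mu}\;r(z).\label{eq:vup}
\end{align}
\end{lemma}
\begin{proof}
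Put $\|x\|_\circ=\|Mx\|_{P^{-1}}$. Then $\|x\|_\circ\le\sqrt{\kappa\mu}\|x\|$ and $r(z)=\|\Phi(z)-z\|_\circ$. With $G=H-\frac12H_s$, we have $M=P+G$ and $\tilde H-H=P-G$.

Let $\delta z,\delta y,\delta v,\delta\Phi$ denote differences between the values at two points $z$ and $z'$. Monotonicity of the normal cone gives $\delta v^\top\delta y\ge0$, and~\eqref{eq:stat} gives
\[
\omega:=(P-G)\delta z=\tilde H\delta y+\delta v .
\]
Expanding the squares yields
\[
\|\omega\|_{P^{-1}}^2=\|\delta z\|_\circ^2-2\delta z^\top H_s\delta z
\le(1-\tfrac2\kappa)\|\delta z\|_\circ^2 .
\]
Since $\delta y^\top\omega\ge\delta y^\top P\delta y$, the vector $\omega'=2P\delta y-\omega$ satisfies $\|\omega'\|_{P^{-1}}\le\|\omega\|_{P^{-1}}$. Moreover,
\[
M\delta\Phi=G\delta z+P\delta y=\tfrac12(M\delta z+\omega').
\]
Therefore
\[
\|\delta\Phi\|_\circ\le(1-\tfrac1{2\kappa})\|\delta z\|_\circ,\qquad
\|\delta\Phi-\delta z\|_\circ\le\|\delta z\|_\circ .
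\]
The choice $z'=\Phi(z)$ gives~\eqref{eq:contr}. The choice $z'=x^*$ gives
\[
r(z)\le\|z-x^*\|_\circ\le2\kappa\,r(z),
\]
and hence~\eqref{eq:rup}. Finally, $\delta v^\top\delta y\ge0$ and $\tilde H\succeq P$ imply
\[
\|\delta v\|_{\tilde H^{-1}}\le\|\omega\|_{\tilde H^{-1}}\le\|\omega\|_{P^{-1}}\le\|\delta z\|_\circ .
\]
As $\|\tilde H\|\le\rho+\|H\|\le\kappa\mu$, this proves~\eqref{eq:vup}.
\end{proof}

The next lemma is~\cite[Lem.~2]{ev}. We give a proof that requires neither nondegeneracy nor full column rank.

\begin{lemma}[Proximity]\label{lem:prox}
If $\lambda_i(z)>\chi\|v(z)-v^*\|$, then $i\in\mc A$.
\end{lemma}
\begin{proof}
Suppose that $\lambda_i(z)>0$ and $i\notin\mc A$. Then $h=x^*-y(z)$ satisfies $a_i^\top h<0$. Consider the cone of all $u\in\operatorname{range}A^\top$ such that $a_j^\top u\ge0$ whenever $a_j^\top h\ge0$, and $a_j^\top u\le0$ whenever $a_j^\top h\le0$. It is pointed and contains the projection of $h$ onto $\operatorname{range}A^\top$. It therefore has an extreme ray, spanned by a unit vector $u$, with $a_i^\top u<0$.

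By extremality, the rows orthogonal to $u$ span $u^\perp\cap\operatorname{range}A^\top$. The distance from $a_i$ to this subspace is $|a_i^\top u|$, so $a_i^\top u\le-1/\chi$.

If $\lambda_j(z)>0$, then $a_j^\top h\le0$, so $a_j^\top u\le0$. Thus $v(z)^\top u\le-\lambda_i(z)/\chi$. If $j\in\mc A$, then $a_j^\top h\ge0$, so $a_j^\top u\ge0$. Thus $(v^*)^\top u\ge0$. Together these give $\|v(z)-v^*\|\ge\lambda_i(z)/\chi$.
\end{proof}

\begin{lemma}[Fixing]\label{lem:fix}
Put $\theta=1/(5n\kappa^2\chi)$. Let $E\subseteq\mc A$ be independent with $x_E\ne x^*$, and let $r(z)\le\theta\,r(x_E)$. Then the set $J$ in Step~\ref{st:J} is nonempty, and every $i\in J$ with largest $\lambda_i(z)$ belongs to $\mc A$.
\end{lemma}
\begin{proof}
Let $e=x_E-x^*$ and $\Delta=\dist(v^*,V_E)$. Since $E\subseteq\mc A$, we have $e\perp V_E$. Since $F(x_E)\in V_E$,
\[
\mu\|e\|^2\le e^\top(F(x_E)+v^*)=e^\top v^*\le\|e\|\Delta .
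\]
So $0<\|e\|\le\Delta/\mu$. By~\eqref{eq:vup} and~\eqref{eq:rup},
\[
\|v(z)-v^*\|\le2\kappa^2\theta\Delta=\frac{2\Delta}{5n\chi}.
\]
The rows have unit length, and hence
\[
\sum_{i\in J}\lambda_i(z)\ge\dist(v(z),V_E)\ge\tfrac35\Delta>0 .
\]
As $|J|\le n$, the largest term is at least $3\Delta/(5n)$. This exceeds $\chi\|v(z)-v^*\|$, and Lemma~\ref{lem:prox} applies.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
If Step~\ref{st:stop} returns, then $y(x_E)=x_E$, and~\eqref{eq:stat} shows that the output is a primal-dual solution. Call a complete pass through the loop a round. A round solves $T+1$ QPs. The initialization and the final test solve one each.

Suppose that $T\ge T_*$ and that a round starts with an independent $E\subseteq\mc A$. By Step~\ref{st:accept} and~\eqref{eq:contr}, after Step~\ref{st:dr} we have
\begin{equation}\label{eq:goal}
r(z)\le\theta\,r(x_E),
\end{equation}
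because $e^{-T/(2\kappa)}\le\theta$. By Lemma~\ref{lem:fix}, the round enlarges $E$ to an independent subset of $\mc A$. Starting from $E=\emptyset$, this can happen at most $d$ times, which proves (i).

For any $T$, the set $E$ stays independent, so Step~\ref{st:reset} or termination occurs within $n+1$ rounds. In case (ii), the successive values of $T$ below $T_*$ sum to less than $2T_*$. Their rounds cost at most $4(n+1)T_*$ QPs. The next value lies in $[T_*,2T_*)$, and the argument for (i) applies to it. The total is at most $4(n+1)T_*+2dT_*+2\le12nT_*$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:ell}}
It suffices to prove~\eqref{eq:goal} for $T\ge T_*$. For a point $c$, put $s=y(c)-c$ and $e=c-x^*$. By~\eqref{eq:stat} and monotonicity of the normal cone, $(\tilde Hs+He)^\top(s+e)\le0$. Hence
\[
g(c)^\top(x^*-c)\ge r(c)^2+\mu\|e\|^2 .
\]
Also $\|g(c)\|\le(\rho+2\|H\|)\|s\|\le2\sqrt{\kappa\mu}\,r(c)$. These inequalities have two consequences. First, $\|c-x^*\|\le2\sqrt{\kappa/\mu}\,r(c)$. Second, the cut at $c$ keeps the ball of radius $r(c)/(2\sqrt{\kappa\mu})$ about $x^*$.

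Suppose that all $T$ centers have $r(c)>\theta r(x_E)$. Then the ball of radius $\theta r(x_E)/(2\sqrt{\kappa\mu})$ about $x^*$ lies in the initial ball and survives every cut. The ratio of the two radii is $8\kappa/\theta=40n\kappa^3\chi$. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$~\cite[Ch.~13]{schrijver}; for $n=1$ a step is a bisection. Hence $T\le2n(n+1)\ln(40n\kappa^3\chi)<T_*$, a contradiction. \hfill$\blacksquare$

\medskip
In the remaining proofs we identify $\R^2$ with $\mathbb C$. We write $\langle\cdot,\cdot\rangle$ for the real inner product, and $|p|_1=|\operatorname{Re}p|+|\operatorname{Im}p|$.

\paragraph{Proof of Proposition~\ref{prop:cycle}}
On $\mathbb C\times\R$, let
\[
H(p,t)=((4+4\ii)p,\,15t),\quad R(p,t)=(e^{\ii\pi/4}p,\,t).
\]
Then $\rho=\|H\|_F=17$. Put $q=76\sqrt2/493<15/64$ and $\gamma=18/(19\cdot493)$. For $\tau>0$, define $z_0=(1,\tau)$ and
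\begin{align*}
y=(y_p,y_t)&=\big(\gamma(17-4\ii),\ \tau(64q-15)/49\big),\\
v=(v_p,v_t)&=(\tilde H-H)z_0-\tilde Hy\\
&=\big((1-21\gamma)(17-4\ii),\ 17\tau-32y_t\big).
\end{align*}
Here $v_p$ is a positive multiple of $y_p$, and $v_ty_t$ is a negative multiple of $\tau^2$. Choose $\tau$ so that $v^\top y=0$. Take the rows $a_j=R^jv/\|v\|$ for $j=0,\dots,7$. Then $a_j^\top y$ is a positive multiple of $\cos(j\pi/4)-1$.

For $b=0$, it follows that $y(z_0)=y$. Only constraint $0$ is active there, and its multiplier is positive. Moreover,
\begin{align*}
M\Phi(z_0)&=\big(2+4\ii+19y_p,\ \tfrac{15}2\tau+\tfrac{49}2y_t\big)\\
&=\big(\tfrac{76}{493}(17+25\ii),\ 32q\tau\big)=M(qRz_0).
\end{align*}
The problem is invariant under $R$ and under positive scaling. Thus $z_k=q^kR^kz_0\ne0=x^*$, and the $k$th QP has active set $\{k\bmod8\}$. Consecutive active sets always differ, so no Newton step is tried. This proves (i).

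For $b=\eta\mathbf 1$, the solution $x^*=0$ is interior, so LICQ and strict complementarity hold trivially. A QP with one active constraint and a positive multiplier keeps its active set under small changes of $(z,b)$, and its solution varies continuously. Hence any given finite number of the active sets above is unchanged when $\eta$ is small enough. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:lower}}
The feasible set will be a product of four-dimensional blocks. Each block hides $\ell$ signs in nested local modifications, a device familiar from~\cite{ny}. Its solution then selects the relevant region of the next block. Put
\begin{gather*}
N=\lfloor n/4\rfloor,\quad Q=4N^2\ell,\quad C=2Q+2,\\
h_s=100^{-s},\quad\varepsilon=10^{-\ell-2}C^{-2},\quad\eta=h_\ell^2/(4C).
\end{gather*}

\emph{Step 1: one block.} For $p\in\mathbb C$, let
\[
\varphi_0(p)=\max_{k=0,\dots,Q}\big(2k^2+\langle2k,p-2k\rangle+|p-2k|_1\big).
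\]
This is $|\operatorname{Im}p|$ plus a piecewise linear interpolant of $(\operatorname{Re}p)^2/2$ at even integers. The $k$th term is maximal when $|p-2k|<1$.

Fix $k\in\{0,\dots,Q\}$ and signs $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$, and set $\sigma_{\ell+1}=1$. Start from $\alpha_0=c_0=2k$ and $\beta_0=2k^2$. For $0\le s\le\ell$, define
\begin{align*}
\alpha_{s+1}&=\alpha_s+\sigma_{s+1}h_s/10,\\
c_{s+1}&=c_s-(1+\ii)\sigma_{s+1}h_s/10,\\
\beta_{s+1}&=\beta_s+\langle c_s,\alpha_{s+1}-\alpha_s\rangle+h_s^2/2 .
\end{align*}
These recursions preserve the identity
\begin{equation}\label{eq:inv}
(1+\ii)\alpha_s+c_s=2k(2+\ii).
\end{equation}
Define also
\begin{gather*}
\pi_s(p)=\beta_s+\langle c_s,p-\alpha_s\rangle+h_s|p-\alpha_s|_1,\\
\varphi_{s+1}=\max\{\varphi_s,\pi_{s+1}\},\quad D_s=\{p\mid|p-\alpha_s|<h_s\}.
\end{gather*}
The discs $D_s$ are nested, and so are the squares $S_s:=\partial\pi_s(\alpha_s)=c_s+h_s[-1,1]^2$. In particular, every $\varphi_s$ is $C$-Lipschitz.

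We have $\pi_{s+1}(p)-\pi_s(p)=h_s^2/2-h_s|p-\alpha_s|_1+\zeta$, where
\[
\zeta=\langle c_{s+1}-c_s,p-\alpha_{s+1}\rangle+h_{s+1}|p-\alpha_{s+1}|_1
\]
satisfies $|\zeta|\le h_s|p-\alpha_{s+1}|/6$. Outside $D_s$ we have $|p-\alpha_{s+1}|\le1.1|p-\alpha_s|$, and on $D_{s+1}$ we have $|p-\alpha_s|_1\le0.12h_s$. By induction, $\varphi_s=\pi_s$ on $D_s$, and
\begin{equation}\label{eq:nest}
\begin{aligned}
\pi_{s+1}&\le\varphi_s-h_s^2/4&&\text{outside }D_s,\\
\pi_{s+1}&\ge\varphi_s+h_s^2/4&&\text{on }D_{s+1}.
\end{aligned}
\end{equation}

For $0\le s\le\ell$ and $0\le\xi<h_\ell^2/4$, define polyhedra in the variables $(p,u,t)\in\mathbb C\times\R\times\R$ by
\begin{align*}
\mc B_s&=\{t\ge\varepsilon(\varphi_s(p)+|u|)\},\\
\mc B(k,\sigma,\xi)&=\mc B_\ell\cap\{t\ge\varepsilon(\pi_{\ell+1}(p)+|u-\xi|)\}.
\end{align*}
Each is described by the linear inequalities obtained by expanding the maxima and absolute values. The set $\mc B_0$ does not depend on $(k,\sigma,\xi)$.

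\begin{lemma}\label{lem:hide}
Let $w\in\R^4$.
\begin{enumerate}
\item[(a)] If the Euclidean projection of $w$ onto $\mc B_s$ has $p\notin D_s$, then it is also the projection onto $\mc B(k,\sigma,\xi)$, with the same active set.
\item[(b)] Fix $s<\ell$, $k$ and $\sigma_1,\dots,\sigma_s$. For at least one value of $\sigma_{s+1}$, the projection of $w$ onto $\mc B_{s+1}$ has $p\notin D_{s+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:nest}, the nesting of the discs, and $|u-\xi|<|u|+h_\ell^2/4$, all additional inequalities hold strictly at this point.

(b) Write $h=h_s$, and mark the objects of level $s+1$ by the sign $\pm$ of $\sigma_{s+1}$. Suppose that $p^\pm\in D^\pm$ for both signs. Put $\gamma^\pm=\varepsilon(t^\pm-w_t)\ge0$. The optimality conditions for the projections give
\begin{gather*}
w_p=p^\pm+\gamma^\pm g^\pm\quad\text{with }g^\pm\in S^\pm,\\
\gamma^\pm=\big(\varepsilon^2\varphi^\pm(p^\pm)+\varepsilon^2(|w_u|-\gamma^\pm)_+-\varepsilon w_t\big)_+ .
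\end{gather*}
The last expression is nonincreasing in $\gamma^\pm$. The functions $\varphi^\pm$ are $C$-Lipschitz and agree on the boundary of $D_s$. Therefore
\[
|\gamma^+-\gamma^-|\le\varepsilon^2|\varphi^+(p^+)-\varphi^-(p^-)|\le4C\varepsilon^2h,
\]
so that $|(\gamma^+-\gamma^-)g^-|\le h/100$.

Now subtract the two expressions for $w_p$. We have $\alpha^+-\alpha^-=h/5$ and $c^+-c^-=-(1+\ii)h/5$. Also $|p^\pm-\alpha^\pm|\le h/100$ and $|g^\pm-c^\pm|\le\sqrt2h/100$. With $\gamma=\gamma^+$, we obtain
\[
\tfrac h5\,|1-(1+\ii)\gamma|\le\tfrac{3h}{100}(1+\gamma).
\]
But $5|1-(1+\ii)\gamma|^2-(1+\gamma)^2=(2-3\gamma)^2\ge0$. The left side is thus at least $h(1+\gamma)/(5\sqrt5)$, a contradiction.
\end{proof}

\emph{Step 2: the instances.} Let $k_1=0$. Choose $k_2,\dots,k_{N+1}\in\{0,\dots,Q\}$ and sign vectors $\sigma^1,\dots,\sigma^N$. Put $\xi_j=2\eta k_{j+1}<h_\ell^2/4$ and
\[
\mc X=\prod_{j=1}^N\eta^j\mc B(k_j,\sigma^j,\xi_j)\times\R^{n-4N}.
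\]
In the coordinates $(p_j,u_j,t_j)$ of block $j$, let
\begin{align*}
F_{p_j}&=(1+\ii)p_j-(2+\ii)u_{j-1},\\
F_{u_j}&=u_j+\langle2+\ii,p_{j+1}\rangle,\qquad F_{t_j}=t_j+\eta^j/\varepsilon,
\end{align*}
where $u_0=0$ and $p_{N+1}=0$. On the remaining coordinates, $F$ is the identity. Then $H-I$ is skew-symmetric with norm at most $1+\sqrt5$. So $H_s=I$, $\|H\|\le4$, and each call is a Euclidean projection onto $\mc X$.

Let $A$ have a row for each inequality that can occur under some choice of the parameters; $\xi_j$ affects only right-hand sides. Before scaling, each row is supported on one block and has the form $(\varepsilon g,\pm\varepsilon,-1)$, where $g$ is a corner of a square $S_s$. Since $g$ is a subgradient of $\varphi_0$, this linear form is bounded above on $\mc B_0$. Rows not used by an instance can therefore be given right-hand sides at which they are never active. Thus only $b$ depends on the parameters.

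Multiplication by $U=1/(\varepsilon h_{\ell+1})=10^{3\ell+4}C^2$ turns each row into an integer vector of norm at most $2U$. The distance from such a vector to a span of others in its block, if nonzero, is the square root of a ratio of Gram determinants. It is therefore at least $(2U)^{-3}$. The blocks are orthogonal and $C\le n^2\ell$, so
\[
\chi\le(2U)^4\le16\cdot10^{12\ell+16}n^{16}\ell^8\le n^{16}10^{30\ell}.
\]

\emph{Step 3: the solution.} Let $\alpha,\beta,c$ be the values of level $\ell+1$ in block $j$. We claim that block $j$ of $x^*$ is $\eta^j(\alpha,\xi_j,\varepsilon\beta)$, and that the remaining coordinates vanish.

This point is feasible by~\eqref{eq:nest}. We have $0\le\beta\le2C^2$, because $\beta=\varphi_{\ell+1}(\alpha)\ge\varphi_0(\alpha)\ge0$, $\varphi_{\ell+1}(-1)=1$ and $|\alpha+1|\le C$. By~\eqref{eq:inv}, block $j$ of $-F$ at the point equals
\[
\eta^j(c,\ \nu,\ -\gamma/\varepsilon),\qquad\gamma=1+\varepsilon^2\beta\ge1,
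\]
where $|\nu|\le\xi_j+\sqrt5C\eta\le1$. Since $|c/\gamma-c|\le2C^3\varepsilon^2\le h_{\ell+1}$, we have $c/\gamma\in S_{\ell+1}$. The displayed vector is thus a positive multiple of $(\varepsilon g,\varepsilon\nu',-1)$ with $g\in S_{\ell+1}$ and $|\nu'|\le1$. Every such vector is normal to the block at the point, which proves the claim. In particular, $x^*$ determines $k_{N+1}$.

\emph{Step 4: counting calls.} Draw all signs and $k_2,\dots,k_{N+1}$ independently and uniformly. By averaging, it suffices to show that a deterministic method with at most $N\ell/8$ calls succeeds with probability less than $1/2$.

We simulate the answers and reveal the random variables only when they are needed. Initially block $1$ is current. A projection onto $\mc X$ splits over the blocks, each rescaled by $\eta^{-j}$. When block $j$ is current, a call is answered as follows.
\begin{itemize}
\item Earlier blocks are fully revealed and are answered exactly.
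\item Later blocks are answered by projection onto $\mc B_0$.
\item In block $j$, reveal further signs one at a time. Stop when the projection onto the latest $\mc B_s$ has $p\notin D_s$, and answer with it. If the last sign has been revealed, instead reveal $k_{j+1}$, answer exactly, and make the next block current for the next call.
\end{itemize}

By Lemma~\ref{lem:hide}(a), all answers are correct unless, for some $j$, an answer in block $j$ given before that block became current has $|p-2k_j|<1$. These answers are independent of $k_j$, and the $Q+1$ possible discs are disjoint. This exception therefore has probability at most $N(N\ell/8)/(Q+1)<1/32$.

By Lemma~\ref{lem:hide}(b), each revealed sign ends the call with conditional probability at least $1/2$. So the expected number of revealed signs is at most $N\ell/4$. By Markov's inequality, all $N\ell$ signs are revealed with probability at most $1/4$.

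Otherwise $k_{N+1}$ is never revealed. By Step~3, the simulated output then equals $x^*$ with probability at most $1/(Q+1)\le1/5$. The probability of success is therefore at most $\frac1{32}+\frac14+\frac15<\frac12$. \hfill$\blacksquare$

\end{document}
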